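# Exact simulation of Brownian path integrals and occupation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms that draw from the exact law of $\int_0^1 g(X_t)\,dt$, for a Brownian motion $X$ in any dimension, at a computing cost with finite moments of all orders. The integrand may be vector-valued, discontinuous or nowhere differentiable. We require computable upper and lower bounds for it, and a non-flatness condition near the starting point. A second algorithm treats the occupation time of any set with interior and exterior corkscrews, such as a cone or a fractal domain. Both algorithms add a coupling step to the $\varepsilon$-strong method of Beskos, Peluchetti and Roberts, and so resolve the problem of infinite expected cost left open in their work. We also show that exact simulation is impossible in general without the upper and lower bounds.

## 1. Introduction

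Let $X$ be a Brownian motion in $\mathbb R^d$, started at $0$, with a constant drift. Integrals
$$
A=\int_0^1 g(X_t)\,dt,\qquad g:\mathbb R^d\to\mathbb R^m,
$$
appear as averages in option pricing, as integrated variances and as occupation times. Their laws are explicit in very few cases. Already the time spent by planar Brownian motion in a quadrant poses a classical problem [4]. Approximations based on a discretised path converge at polynomial rates, and corresponding lower bounds are known [1].

The $\varepsilon$-strong algorithm of [3] encloses $X$ almost surely between two step processes, and can therefore decide events such as $\{A>a\}$. Section 6.2 of [3] observes that the resulting estimators have infinite expected cost. That paper closes by suggesting that a coupling step, applied once the bounds are close, might remove the difficulty.

We construct such a step. It returns a real number with exactly the law of $A$, and it needs no derivatives of $g$. As usual in exact simulation, we work with real numbers. Arithmetic, comparisons, integer parts, elementary functions, the normal cdf and its inverse, uniform draws and calls to the routines below all have unit cost.

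Our hypotheses on the Borel function $g$ are the following. Their constants are known to the algorithm.

**(E) Enclosures.** Given $y$ and $r\in(0,1]$, a routine returns componentwise bounds $g^\downarrow(y,r)\le g\le g^\uparrow(y,r)$, valid on the closed ball $B(y,r)$. There are $K,\beta>0$, $K'\ge0$ and Borel functions $\omega_r:\mathbb R^d\to[0,1]$ such that
$$
|g^\uparrow(y,r)-g^\downarrow(y,r)|\le Ke^{K'|x|}\omega_r(x)\quad\text{for }|x-y|\le r,
\qquad \sup_z\int_{B(z,1)}\omega_r\le Kr^\beta .
$$

**(N) Non-flatness near the start.** There are $c_0,\alpha>0$ and $\rho\in(0,1/4]$ such that, for every cube $Q\subset B(0,4\rho)$ of side $r$, every unit vector $\theta$ and every real $a$,
$$
|\{x\in Q:|\theta\cdot g(x)-a|\ge c_0r^\alpha\}|\ge c_0|Q| .
$$

Condition (E) covers Hölder functions whose local constants grow at most exponentially. It also allows jumps across compact sets of box dimension less than $d$.

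Condition (N) holds when $g$ is analytic near $0$ and $1,g_1,\dots,g_m$ are linearly independent there: compare $\theta\cdot g$ with a Taylor polynomial. It also holds for a scalar $\alpha$-Hölder function whose oscillation on cubes of side $r$ is at least $cr^\alpha$, such as a Weierstrass function.

For occupation times of an open set $D$ we use instead:

**(C) Corkscrews.** There is $c_1>0$ such that, for all $z\in\partial D$ and $r\le1$, the ball $B(z,r)$ contains a ball of radius $2c_1r$ in $D$ and another in $D^c$. Given $y$ and $r\le1$, a routine correctly reports $B(y,r)\subset D$, correctly reports $B(y,r)\subset D^c$, or abstains. It does not abstain if $\operatorname{dist}(y,\partial D)>2r$.

Orthants, bounded Lipschitz domains and the von Koch snowflake have this geometric property.

**Theorem 1.1.** *Under (E) and (N), there is an algorithm that returns an exact draw of $(X_1,A)$ and whose cost has finite moments of all orders. If $D\supset B(0,3\rho)$ satisfies (C), the same is true of $(X_1,A,\chi)$, where $\chi$ is the indicator that $X$ stays in $D$ throughout $[0,1]$.*

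**Theorem 1.2.** *Under (C), there is an algorithm that returns an exact draw of $(X_1,\int_0^1\mathrm I_D(X_t)\,dt)$. Its cost has finite moments of all orders, bounded in terms of $d$, $c_1$ and the drift only.*

The position of $D$ in Theorem 1.2 is arbitrary, so the law may have an atom.

Earlier work extends $\varepsilon$-strong simulation to jump diffusions [15] and to multidimensional equations [5]. Exact samplers built on it appear in [7, 8], again with infinite expected cost. Finite expected cost was recently obtained for uniformly elliptic diffusions with differentiable coefficients [6]. That result does not cover $(X_t,\int_0^tg(X_s)\,ds)$, which is degenerate and here has a rough drift. For special models one can numerically invert an explicit transform [9]. We know of no earlier exact sampler of finite expected cost for integrands or sets of the above generality.

Our method isolates in $A$ a summand with a smooth density that vanishes to infinite order at the edge of its support. This is a form of splitting [14]. We then sample the sum by rejection. As in [7], the acceptance probability depends on a quantity that is never computed exactly. The difference is that we toss a coin with this probability using unbiased estimators. Fine enclosures are needed only near the edge of the support, where the probability is extremely small. For rough $g$, the main work is to construct a *bounded* unbiased estimator of the density.

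The paper is organised as follows. Section 2 introduces accessible numbers and the operations on them. Section 3 presents the algorithm for Theorem 1.1, and Section 4 supplies the density estimator. Section 5 treats occupation times and barriers. Section 6 gives an application and shows that neither (E) nor (N) can be omitted. Section 7 concludes.

## 2. Accessible numbers and operations

Constants $c,C,C_q$ depend only on the data in the hypotheses, and $C_q$ also on $q$. We write $\varphi_t$ for the $N(0,tI)$ density. A *$p$-coin* is a Bernoulli variable with mean $p$.

A procedure is *tame* in a parameter $\Lambda\ge2$ if its cost has $L_q$-norm at most $\Lambda^{C_q}$ for every $q\ge1$. The procedure need not know $\Lambda$. If it makes $N$ calls with costs $\mathcal K_i$, set to zero for $i>N$, then
$$
\Big\|\sum_{i\le N}\mathcal K_i\Big\|_q\le\sum_i\|\mathcal K_i\|_{2q}\,\mathrm P[N\ge i]^{1/(2q)}. \tag{2.1}
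$$
Thus the total is tame if $N$ obeys the same moment bounds and the $i$th call is tame in $\Lambda i$. We use this repeatedly.

A number $a$ is *$\Lambda$-accessible* if, for every $\varepsilon\in(0,1]$, we can generate independent copies of a variable $\hat a$ with
$$
\mathrm E[\hat a]=a,\qquad |\hat a-a|\le\varepsilon\quad\text{a.s.},
$$
by a procedure tame in $\Lambda/\varepsilon$. Vectors are treated componentwise. When $a$ is a functional of a path, these statements are conditional on the entire path.

### 2.1. Accessing a path integral

A continuous path $Y$ on $[0,\ell]$, with $\ell\le1$, is *enclosed* if we know $R\ge1$ such that
$$
|Y_t-Y_s|\le R(j+1)2^{-j/2}\qquad\text{for }|t-s|\le\ell2^{-j},\ j\ge0, \tag{2.2}
$$
and can obtain each value $Y_{\ell k2^{-j}}$ at cost $O(R(j+1))$.

We recall how to enclose Brownian motion by the record-breaker method; see [5]. In the Lévy–Ciesielski expansion, call a coefficient $\xi$ of level $j$ a record if $|\xi|>j+1$. The last level $L$ containing a record has a Gaussian tail. Its cdf is a rapidly convergent product, so $L$ can be drawn by comparing a uniform variable with bounds from partial products. Draw the coefficients up to level $L$ from their conditional law. Later coefficients are independent truncated normals, drawn on demand and stored in a binary tree. Summing the expansion gives (2.2) with
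$$
R=C\max\Big\{1,\ |Y_1|,\ \sup_{j,k}|\xi_{j,k}|/(j+1)\Big\}.
$$
This number is known after the set-up. Both $R$ and the set-up cost have all moments.

Bridges are obtained by scaling and adding a linear function. The restriction of an enclosed path to a dyadic interval of level $i$ is enclosed with constant $R(i+1)$, even after Brownian rescaling to unit length.

A drift changes only the law of $X_1$, by a square-integrable density. Since we sample jointly with $X_1$, this preserves both exactness and finiteness of the cost moments. We take the drift to be zero from now on.

**Proposition 2.1.** *Assume (E), and put $\gamma=\beta/(d+2)$. For an enclosed path $Y$ let*
$$
\Omega=\sup_{l\ge0}2^{\gamma l}\int_0^\ell\omega_{2^{-l}}(Y_t)\,dt .
$$
*Then $\int_0^\ell g(Y_t)\,dt$ is $\Lambda$-accessible, with $\Lambda=R+\Omega+e^{K'\max|Y|}$. If $Y$ is a Brownian motion or bridge, then $\mathrm P[\Omega>u]\le Ce^{-cu}$, uniformly in $\ell$ and the endpoints.*

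*Proof.* We may take $m=1$. For each $l$, choose the first level $j$ at which the bound in (2.2) is at most $2^{-l}$. Then $2^j\le C(R2^l)^3$. Calling the routine with radius $2^{-l}$ at the grid values gives step functions $G_l^\downarrow\le g(Y)\le G_l^\uparrow$. The area between them is at most $K\Lambda^22^{-\gamma l}$.

Take the first $l$ for which this area is at most $\varepsilon$, and raise $G_l^\uparrow$ by a constant to make it exactly $\varepsilon$. Draw $(U,U')$ uniformly between the two graphs and return
$$
\int_0^\ell G_l^\downarrow+\varepsilon\,\mathrm I_{U'<g(Y_U)} .
$$
This is unbiased, with error at most $\varepsilon$. To decide the indicator, evaluate $G_{l'}^\downarrow$ and $G_{l'}^\uparrow$ at the single time $U$, for $l'=l+1,l+2,\dots$. The probability that step $l'$ leaves it undecided is at most $K\Lambda^22^{-\gamma l'}/\varepsilon$. The cost of that step is polynomial in $R$ and $l'$. Hence the procedure is tame.

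For a Brownian motion $W$ and any deterministic continuous curve $x$,
$$
\mathrm E\int_0^1\omega_r(x(t)+W_t)\,dt\le\int_0^1\min\{1,Ct^{-d/2}r^\beta\}\,dt\le Cr^{2\gamma}. \tag{2.3}
$$
By the Markov property, the $n$th moment of this integral is at most $n!(Cr^{2\gamma})^n$; this is Khas'minskii's argument. So the integral exceeds $ur^\gamma$ with probability at most $2\exp(-cur^{-\gamma})$. Sum over $r=2^{-l}$.

For a bridge, subtract its linear part. Each half, read from its outer end, then has density at most $2^{d/2}$ with respect to Brownian motion. ∎

### 2.2. Operations

Linear combinations of accessible numbers are accessible, with a polynomial loss in the number of terms and the size of the coefficients. Known constants can be added freely. We need three further operations. The first uses random truncation of a series; compare [16].

**Proposition 2.2.** *If the real number $a$ is $\Lambda$-accessible, so is $e^{ia}$. So is $1/a$, provided that we know $\delta\ge1/\Lambda$ with $a\ge\delta$.*

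*Proof.* Each of these functions $F$ is analytic and bounded by $M$ on the complex disc of radius $\varrho$ about $a$, with $(\varrho,M)=(1,e)$ or $(\delta/2,2/\delta)$. Take independent estimates $\hat a_0,\hat a_1,\dots$ of accuracy $\epsilon\le\varrho/16$, and an independent $N$ with $\mathrm P[N\ge n]=2^{-n}$. Set
$$
\hat F=\sum_{n=0}^N2^n\frac{F^{(n)}(\hat a_0)}{n!}\prod_{i=1}^n(\hat a_i-\hat a_0).
$$
By Cauchy's estimate, the $n$th term has modulus at most $M(8\epsilon/\varrho)^n$. Therefore $\mathrm E[\hat F\mid\hat a_0]=F(a)$ and $|\hat F-F(a)|\le32M\epsilon/\varrho$. Choose $\epsilon$ accordingly. ∎

**Proposition 2.3.** *Let $v\in[0,\infty]$. Suppose that for each integer $l\ge1$ a test, tame in $\Lambda l$, certifies one of two statements: that $v\ge l$, or that $v$ is $\Lambda l$-accessible and at most $(\Lambda l)^C$. Then an $e^{-1-v}$-coin can be tossed by a procedure tame in $\Lambda$.*

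*Proof.* Run the tests for $l=1,2,\dots$. Whenever $v\ge l$ is certified, continue with probability $e^{-1}$ and otherwise return $0$. The number of tests has a geometric tail.

If the second statement is certified at stage $l$, it remains to toss an $e^{-v'}$-coin, where $v'=v-l+2\ge1$. We use the Poisson construction of [2]. A preliminary estimate gives $M\in[v'+1,v'+3]$. Draw a Poisson($M$) number of estimates $\hat v'$ of accuracy $1$. They lie in $[0,M]$. Toss a $\hat v'/M$-coin for each, and return $1$ if all these coins show $0$. ∎

Define the bump function
$$
\nu(u)=\exp\Big\{-1-\sum_{i=1}^m\Big(\frac1{u_i}+\frac1{1-u_i}\Big)\Big\},\qquad u\in(0,1)^m,
$$
with $\nu=0$ elsewhere. *If $u$ is accessible, a $\nu(u)$-coin can be tossed tamely.* For the test in Proposition 2.3, estimate $u$ to accuracy $1/(3l)$. If some $\hat u_i$ or $1-\hat u_i$ is at most $2/(3l)$, then $v\ge l$. Otherwise all $u_i$ and $1-u_i$ are at least $1/(3l)$, and Proposition 2.2 applies.

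The third operation is a Bernoulli factory [11, 13]. We include a proof, following Huber's random walk method [10], because we need all moments.

**Proposition 2.4.** *Suppose that we can draw independent copies of a real variable $Z$, and know that $|Z|\le M$ and $|\mathrm EZ|\le\varepsilon$. Then we can draw $Z'$ with $\mathrm EZ'=\mathrm EZ$ and $|Z'|\le4\varepsilon$. Counting each copy of $Z$ as one operation, the procedure is tame in $2+M/\varepsilon$.*

*Proof.* We first turn $p$-coins, $p\le5/12$, into a $2p$-coin. An $ap/(1+ap)$-coin is obtained by repeating the following until it returns a value: with probability $1/(1+a)$ return $0$; otherwise toss a $p$-coin and return $1$ if it shows $1$.

Let $a_n=2.2-0.2/n$, and start a walk at $h=1$. In stage $n\ge1$, it moves down with probability $a_np/(1+a_np)\le11/23$ and up otherwise. If it reaches $0$, return $1$. If it reaches $(n+1)^3$, pass to stage $n+1$ with probability
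$$
(a_n/a_{n+1})^{(n+1)^3}\le e^{-n/11},
$$
and otherwise return $0$. The quantity $(a_np)^h$, replaced by the output on termination, is a bounded martingale starting from $2p$. So the output is a $2p$-coin. The upward drift and the displayed bound give cost moments bounded uniformly in $p$.

The identity $2p-\frac12=1-2\cdot\frac34\big(1-2\cdot\frac23p\big)$, for $p\in[3/8,5/8]$, now lets us double the mean of a random sign whenever that mean is at most $1/4$ in modulus.

Start from signs with mean $\mathrm EZ/M$. Double $s$ times, where $s\ge0$ is the least integer with $2^s\varepsilon/M\ge1/4$, and multiply the result by $2^{-s}M$. The cost of each input is independent of the decision to request it. By Minkowski's inequality, each doubling therefore multiplies the $L_q$-norm of the cost by at most $C_q$. ∎

### 2.3. The coupling step

**Proposition 2.5.** *Let $b\in\mathbb R^m$ be $\Lambda$-accessible, and let $w\in[1/\Lambda,1]$ be known. Let $\xi$ have density proportional to $\nu\phi$, where $1/4\le\phi\le1$ on $(0,1)^m$. Suppose that a $\phi(u)$-coin can be tossed tamely for every $\Lambda$-accessible $u\in(0,1)^m$. Then $b+w\xi$ can be sampled exactly by a procedure tame in $\Lambda$.*

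*Proof.* Draw $\hat b$ with accuracy $w$. Propose $y$ uniformly on $\hat b+w[-1,2]^m$, which contains $b+w[0,1]^m$. The vector $u=(y-b)/w$ is accessible. Toss a $\nu(u)$-coin and, if it shows $1$, a $\phi(u)$-coin. Return $y$ if both show $1$, and otherwise propose again. This is rejection sampling, with acceptance probability $3^{-m}\int\nu\phi\ge c$. ∎

The output is an explicit number, although $b$ is never determined.

## 3. Exact simulation of path integrals

Assume (E) and (N). After dividing $g$ by a constant, we may assume that $|g|\le1$ on $B(0,4\rho)$. We look for a short time interval whose contribution to $A$ can play the part of $w\xi$.

To confine that piece of path to the open ball $O=\{|x|<3\rho\}$, we use the potential
$$
V(x)=\big[(3\rho-|x|)^{-4}-\rho^{-4}\big]^+\quad(x\in O),\qquad V=\infty\ \text{ off }O .
$$
It vanishes on $B(0,2\rho)$.

**Proposition 3.1.** *For an enclosed path $Y$ on $[0,\ell]$, let $v=\int_0^\ell V(Y_t)\,dt$. Then $v=\infty$ unless $Y$ stays in $O$. An $e^{-1-v}$-coin can be tossed by a procedure tame in $2R/\ell$.*

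*Proof.* By (2.2), $|Y_t-Y_s|\le CR(|t-s|/\ell)^{1/3}$. Given $l$, put $\delta=c\ell/(lR^3)$ with $c$ small, and compute $\max|Y|$ to accuracy $\delta$. This certifies either that $\max|Y|\le3\rho-\delta$ or that $\max|Y|\ge3\rho-3\delta$.

In the first case, $V$ agrees along the path with $V\wedge\delta^{-4}$, which is $C\delta^{-5}$-Lipschitz. So $v\le\delta^{-4}$, and $v$ is accessible by Proposition 2.1.

In the second case, $|Y|\ge3\rho-4\delta$ for a time at least $c'\ell(\delta/R)^3$. Hence $v\ge c''\ell/(R^3\delta)\ge l$. This estimate holds for every $l$ if $Y$ meets $O^c$. Now apply Proposition 2.3. ∎

Call $(\ell,x,y)$ *admissible* if $\ell\le\ell_0$, $x,y\in B(0,\rho)$ and $|x-y|^2\le\ell$. Here $\ell_0$ is a small constant. Let $Y$ be a Brownian bridge from $x$ to $y$ on $[0,\ell]$, and consider the measure
$$
\mathrm E\Big[e^{-\int_0^\ell V(Y_t)dt};\ \int_0^\ell g(Y_t)\,dt\in da\Big]. \tag{3.1}
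$$
It is supported in $[-1,1]^m$. Its mass is at least $1/2$ when $\ell_0$ is small. Put $\eta=2^{-m}/36$. The next result is proved in Section 4.

**Proposition 3.2.** *For admissible $(\ell,x,y)$, the measure (3.1) has a continuous density $p$ with the following properties.*

*(a) A deterministic procedure, tame in $1/\ell$, divides $[-1,1]^m$ into a grid of cubes $Q=a_Q+w[0,1]^m$ with $w\ge\ell^C$. It returns numbers $p_Q$ such that $|p-p_Q|\le\eta$ on $Q$.*

*(b) If $a\in[-1,1]^m$ is $\Lambda$-accessible, then $p(a)$ has an unbiased estimator that is bounded in modulus by $\ell^{-C}$ and is tame in $\Lambda/\ell$.*

Call $Q$ *good* if $p_Q\ge8\eta$. For such a cube, set
$$
\phi_Q(u)=\frac{p(a_Q+wu)}{2p_Q}\in\Big[\frac7{16},\frac9{16}\Big].
$$
Subtract $p_Q$ from the estimator in (b), apply Proposition 2.4 with $\varepsilon=\eta$, and add $p_Q$ back. The result is unbiased and lies in $[0,2p_Q]$. It therefore provides the $\phi_Q$-coin required by Proposition 2.5.

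### 3.1. The algorithm

For $i\ge1$ and $2^i\le k<2^{i+1}$, let $I_k=[k4^{-i},(k+1)4^{-i}]$. These dyadic intervals have disjoint interiors and accumulate at $0$, and $|I_k|\ge k^{-2}$. Write $A_k=\int_{I_k}g(X_t)\,dt$. The cubes of a grid fall into $2^m$ classes, according to the parities of their indices.

**Table 1.** Exact simulation of $(X_1,A)$.

> 1. Generate an enclosed Brownian path $X$.
> 2. For $k=2,3,\dots$, make the following attempt. Move to the next $k$ as soon as a requirement fails.
>    - (i) Require the length of $I_k$ and the values of $X$ at its ends to be admissible. Compute the numbers $p_Q$.
>    - (ii) Toss an $\exp\{-1-\int_{I_k}V(X_t)dt\}$-coin and require it to show $1$.
>    - (iii) Choose a parity class uniformly, and estimate $A_k$ to accuracy $w/3$. Require a good cube $Q$ of that class within sup-distance $w/3$ of the estimate.
>    - (iv) Toss a $\nu((A_k-a_Q)/w)$-coin and require it to show $1$.
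> 3. At the first successful attempt, apply Proposition 2.5 with $b=A-A_k+a_Q$ and $\phi=\phi_Q$. Return its output $A^*$, together with $X_1$.

Cubes of the same class are at least $w$ apart, so Step 2(iii) finds at most one.

### 3.2. Exactness and cost

*Proof of Theorem 1.1.* Write $\nu_Q(a)=\nu((a-a_Q)/w)$. Given $X$, an admissible attempt succeeds with a given good cube $Q$ with probability
$$
2^{-m}e^{-1}\,e^{-\int_{I_k}V(X_t)dt}\,\nu_Q(A_k). \tag{3.2}
$$
Averaging over the bridge on $I_k$ gives $2^{-m}e^{-1}\int p\nu_Q\ge c\int_Qp$. The cubes that are not good carry mass at most $9\eta2^m=1/4$. Hence an admissible attempt succeeds with probability at least $c$, given its endpoints.

Given all the endpoints, the attempts are independent. The conditions on the increments over different $I_k$ are also independent, and each has a fixed positive probability. Finally, $X$ leaves $B(0,\rho)$ before time $2^{1-i}$ with probability at most $Ce^{-c2^i}$. Considering the block $2^i\le k<2^{i+1}$, we find that the first successful index $k^*$ satisfies
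$$
\mathrm P[k^*>k]\le Ce^{-ck}. \tag{3.3}
$$

Let $\Lambda$ be the parameter of Proposition 2.1 for $X$. It has all moments. Given $X$, attempt $k$ is tame in $\Lambda k$, and Step 3 is tame in $\Lambda k^*$. By (2.1) and (3.3), the total cost has all moments. Proposition 5.1 below evaluates $\chi$ on the same path, also at a cost with all moments.

It remains to prove exactness. Let $\mathcal G_k$ be generated by $X$ outside the interior of $I_k$. The following are $\mathcal G_k$-measurable:

- $X_1$ and $A-A_k$;
- the admissibility of $I_k$, the density $p$ and the good cubes;
- the conditional probability $\pi_k$, given $X$, that all earlier attempts fail;
- the indicator $\chi_k$ that $X$ stays in $D$ outside $I_k$.

If attempt $k$ succeeds, the path on $I_k$ stays in $O\subset D$, so $\chi=\chi_k$. Let $f$ be bounded and measurable. For admissible $I_k$ and good $Q$, (3.2) gives
$$
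\mathrm E[f(X_1,A,\chi);\ k^*=k,\ Q\text{ chosen}\mid\mathcal G_k]
=\frac{\pi_k}{2^me}\int f(X_1,A-A_k+a,\chi_k)\,p(a)\nu_Q(a)\,da .
$$
Given $X$ and the outcome of Step 2, the variable $A^*-(A-A_k)$ has density $p\nu_Q/\int p\nu_Q$. The same identity therefore holds with $A^*$ in place of $A$ on the left. Sum over $Q$, take expectations and sum over $k$. ∎

## 4. The $\kappa$-function

For a Brownian bridge $Y$ from $x$ to $y$ on $[0,t]$, define
$$
\kappa_t(x,y;\lambda)=\mathrm E\exp\int_0^t\{i\lambda\cdot g(Y_s)-V(Y_s)\}\,ds,\qquad\lambda\in\mathbb R^m .
$$
The Fourier transform of (3.1) is $\kappa_\ell(x,y;\cdot)$. We first show that it decays rapidly. We then construct estimators that are small on every run.

### 4.1. Decay

We use the resolvent approach to enhanced dissipation, in the form of Wei's theorem [17]: *if $H$ is an m-accretive operator on a Hilbert space, then*
$$
\|e^{-tH}\|\le e^{\pi/2-t\Psi(H)},\qquad
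\Psi(H)=\inf\{\|(H-is)u\|:s\in\mathbb R,\ u\in\operatorname{Dom}H,\ \|u\|=1\}.
$$

**Proposition 4.1.** *There is $\sigma>0$ such that, for all $t\in(0,1]$ and all $x,y,\lambda$,*
$$
|\kappa_t(x,y;\lambda)|\le C\exp\Big\{\frac{|x-y|^2}{2t}-ct|\lambda|^\sigma\Big\}. \tag{4.1}
$$

*Proof.* Take $\lambda\ne0$. Let $H=-\frac12\Delta+V\wedge n-i\lambda\cdot g$ on $L_2(O)$, with Dirichlet boundary conditions. This operator is m-accretive. Take $s\in\mathbb R$ and a unit vector $u$ in its domain, extended by zero outside $O$. Put
$$
P=1+\|(H-is)u\|,\qquad G=(\lambda\cdot g+s)/|\lambda| .
$$
We claim that $|\lambda|\le CP^C$.

Taking the real part of $\langle(H-is)u,u\rangle$ gives $\|\nabla u\|^2\le2P$. If $Q$ is a cube of side $r$ and $E\subset Q$ has measure at least $c_0|Q|$, Poincaré's inequality gives
$$
\int_Q|u|^2\le C\int_E|u|^2+Cr^2\int_Q|\nabla u|^2 .
$$
Cover $O$ by grid cubes of side $r=cP^{-1/2}$, with $c$ small. Take $E=Q\cap\{|G|\ge c_0r^\alpha\}$, as permitted by (N), and sum over the cubes. We obtain
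$$
\int|G||u|^2\ge4\delta,\qquad\delta=c'P^{-\alpha/2}.
$$

Let $G_h$ be the convolution of $G$ with a standard mollifier supported in $B(0,h)$, where $h\le\rho$. On $O$ we have $|\nabla G_h|\le C/h$ and, by (E), $|G-G_h|\le C\omega_h$. The Hölder and Sobolev inequalities give
$$
\int|G-G_h||u|^2\le C\|\omega_h\|_{L_d(O)}\,\big\|\nabla|u|^2\big\|_{L_1}\le Ch^{\beta/d}P^{1/2}.
$$
Choose $h=cP^{-C}$ so that this is at most $\delta$.

Let $\psi$ be $G_h/\delta$ truncated to $[-1,1]$. Then $G\psi\ge|G|-\delta-2|G-G_h|$, and so $\int G\psi|u|^2\ge\delta$. Taking the imaginary part of $\langle(H-is)u,\psi u\rangle$, we find
$$
|\lambda|\delta\le P+\tfrac12\|\nabla\psi\|_{L_\infty(O)}\|\nabla u\|\le P+\frac{CP^{1/2}}{h\delta}.
$$
This proves the claim. Thus $\Psi(H)\ge c|\lambda|^\sigma-1$, uniformly in $n$.

By the Feynman–Kac formula, $e^{-tH}$ has a kernel $k_t$, given by a bridge expectation, with $|k_t(x,y)|\le\varphi_t(x-y)$. The semigroup property gives
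$$
|k_t(x,y)|\le\|\varphi_{t/4}\|_{L_2}^2\,\|e^{-tH/2}\|\le Ct^{-d/2}e^{-ct|\lambda|^\sigma}.
$$
Divide by $\varphi_t(x-y)$ and let $n\to\infty$. ∎

For admissible $(\ell,x,y)$, it follows that (3.1) has a smooth density $p$ with $|\nabla p|\le\ell^{-C}$, and that
$$
p(a)=(2\pi)^{-m}\sum_{\lambda\in\mathbb Z^m}\kappa_\ell(x,y;\lambda)e^{-i\lambda\cdot a},\qquad a\in[-1,1]^m . \tag{4.2}
$$

### 4.2. Tabulating the density

*Proof of Proposition 3.2(a).* By the gradient bound, it suffices to compute $p$ to accuracy $\eta/2$ on a grid of mesh $\ell^C$. By (4.1) and (4.2), it then suffices to compute $\kappa_\ell(x,y;\lambda)$ to accuracy $\ell^{C'}$ for $|\lambda|\le\ell^{-C'}$, for a fixed constant $C'$.

Let $n\ge1/\ell$ and $r=n^{-1/4}$. Let $z_i$ be the point of $n^{-4}\mathbb Z^d$ nearest to $Y_{i\ell/n}$. Consider
$$
\mathrm E\prod_{i=0}^{n-1}\mathrm I_{z_i\in O}\exp\{i(\ell/n)\lambda\cdot g^\downarrow(z_i,r)\}. \tag{4.3}
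$$
Outside an event of probability $Ce^{-c/\ell}+Cne^{-c\sqrt n}$, the bridge stays in $B(0,2\rho)$, and within $r$ of $z_i$ during each step $i$. In that case $V(Y)=0$, and the sum in the exponent of (4.3) differs from $i\lambda\cdot\int g(Y)$ by at most $C|\lambda|\int\omega_r(Y)$. By the bridge version of (2.3), the difference between (4.3) and $\kappa_\ell$ is at most
$$
C|\lambda|n^{-\gamma/2}+Ce^{-c/\ell}+Cne^{-c\sqrt n}.
$$

The joint density of the skeleton is a product of $n$ Gaussian kernels, divided by $\varphi_\ell(x-y)$. Evaluating these kernels at the rounded points changes the product by a factor $\exp O(n^{-2}/\ell)=1+O(1/n)$. After this change, (4.3) is computed by multiplying $n$ matrices of size $O(n^{4d})$. Take $n$ to be a sufficiently large power of $1/\ell$, and $\ell_0$ sufficiently small. ∎

### 4.3. Estimating the density

*Proof of Proposition 3.2(b).* We start with a basic estimator of $\kappa_t(z,z';\lambda)$. It is $0$ if either endpoint lies outside $O$. Otherwise, generate an enclosed bridge and toss the coin of Proposition 3.1. Multiply the coin by $e$ and by an estimate, of accuracy $1$, of $\exp(i\lambda\cdot\int g)$. The result is unbiased and has modulus at most $2e<6$. By Propositions 2.1 and 2.2, it is tame in $(2+|\lambda|)/t$.

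Choose $L_1$ with $6\cdot2^{d/2}e^{-L_1/4}\le1/2$. By (4.1), we can then choose $L_2$ such that
$$
|\kappa_t(z,z';\lambda)|\le2^{-d/2}/16\qquad\text{if }|z-z'|^2\le L_1t\ \text{ and }\ t|\lambda|^\sigma\ge L_2 . \tag{4.4}
$$
Let $n=n(\lambda)=\lfloor\ell|\lambda|^\sigma/L_2\rfloor$. We construct an unbiased estimator $\hat\kappa(\lambda)$ of $\kappa_\ell(x,y;\lambda)$ with
$$
|\hat\kappa(\lambda)|\le6\cdot2^{-n(\lambda)}\quad\text{a.s.} \tag{4.5}
$$

If $n=0$, use the basic estimator. Otherwise, put $t=\ell/n$. Draw the skeleton $x=z_0,\dots,z_n=y$ of a Brownian bridge with *twice* the usual variance. By the Markov property and a change of measure,
$$
\kappa_\ell(x,y;\lambda)=\frac{\varphi_{2\ell}(x-y)}{\varphi_\ell(x-y)}\,
\mathrm E\prod_{i=1}^n\Big[2^{d/2}e^{-|z_i-z_{i-1}|^2/(4t)}\kappa_t(z_{i-1},z_i;\lambda)\Big].
$$
The prefactor is at most $2^{-d/2}e^{1/4}<1$.

Given the skeleton, estimate the factors independently. If $|z_i-z_{i-1}|^2>L_1t$, use the basic estimator. Otherwise, apply Proposition 2.4 to its real and imaginary parts, using (4.4). In both cases the estimated bracket has modulus at most $1/2$. This proves (4.5), and the procedure is tame in $(2+|\lambda|)/\ell$.

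Finally, draw $N$ with $\mathrm P[N=n]=\frac13(\frac23)^n$, $n\ge0$. For each $\lambda$ with $n(\lambda)=N$, let $\hat e_\lambda$ be an independent estimate of $e^{-i\lambda\cdot a}$, of accuracy $1$. Return
$$
3\,(3/2)^N(2\pi)^{-m}\operatorname{Re}\sum_{\lambda\in\mathbb Z^m:\,n(\lambda)=N}\hat\kappa(\lambda)\,\hat e_\lambda .
$$
All frequencies in this sum satisfy $|\lambda|^\sigma<L_2(N+1)/\ell$. By (4.5), the output has modulus at most $C(3/4)^N((N+1)/\ell)^{m/\sigma}\le\ell^{-C}$. It is unbiased by (4.2), and tame because $N$ is geometric. ∎

## 5. Occupation times and their simulation

Assume (C), and let $g=\mathrm I_D$ and $S=\partial D$. By (C), there is an integer $n_0$ such that, when a cube of side at most $1$ is divided into $n_0^d$ equal cubes, one of them misses $S$. Iterating gives
$$
|\{x\in B(z,1):\operatorname{dist}(x,S)\le3r\}|\le Kr^\beta . \tag{5.1}
$$
So (E) holds with $K'=0$ and with $\omega_r$ the indicator of the $3r$-neighbourhood of $S$. It holds with the same constants for every magnification of $D$.

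### 5.1. Searching for a crossing

Consider a dyadic interval of level $j$, and put $h=2^{-j/2}$. It is a *crossing* if the values of $X$ at its ends are at most $2h$ apart, and the routine with radius $c_1h/4$ places one in $D$ and the other in $D^c$. It is *settled* if $R(j+1)h\le1$ and the routine, called with this radius at the value of $X$ at the left end, does not abstain.

Search the dyadic intervals level by level, bisecting only those that are not settled. Stop after the first level that contains a crossing, or when no intervals remain.

Neither a crossing nor any of its ancestors can be settled. The search therefore finds the leftmost crossing $I^*$ of the lowest level, if there is one, and in that case $\chi=0$. If no intervals remain, the path lies wholly in $D$ or wholly in $D^c$, and the search reveals which. Then $A=\chi\in\{0,1\}$.

**Proposition 5.1.** *The cost of the search has finite moments of all orders.*

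*Proof.* Extend $X$ beyond time $1$. Let $T$ be a stopping time with $\operatorname{dist}(X_T,S)\le Lh$. Consider the first level-$j$ interval that starts at or after $T+h^2$. It ends by $T+3h^2$. Given the past at $T$, it is a crossing with probability at least $\theta_L>0$. Indeed, take the two balls provided by (C), at scale $h$, near a closest point of $S$. It suffices that the two endpoint values fall in the concentric balls of radius $c_1h$. We call this a *trial* started at $T$.

Let $M_j$ be the number of level-$j$ intervals during which $X$ comes within $2^{-j/2}$ of $S$. Let $J$ be the first level that contains a crossing or has $M_j=0$.

Fix $j$. Start a trial whenever $X$ is within $h$ of $S$, waiting at least $3h^2$ between starts. Each waiting period meets at most five intervals. If $M_j>5n$, then $n$ trials are completed by time $1$. Hence
$$
\mathrm P[M_j>5n,\ J>j]\le(1-\theta_1)^n . \tag{5.2}
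$$

Next we show that
$$
\mathrm P[J>j]\le Ce^{-cj}. \tag{5.3}
$$
Let $T$ be the first time that $X$ is within $2^{-j/2}$ of $S$. On $\{J>j\}$ we have $T\le1$.

Suppose first that $1-2^{-j/2}<T\le1$. Apart from an event of exponentially small probability, $X_1$ is then within $2^{-j/8}$ of $S$. By (5.1), this too has exponentially small probability.

Suppose instead that $T\le1-2^{-j/2}$. Put $N=\lfloor j/4\rfloor$ and $i_n=j-2n$ for $0\le n<N$. Start a trial of level $i_n$ at time $T+2^{-i_n}$. Each trial ends before the next begins, and all end by time $1$. The variables
$$
Z_n=2^{i_n/2}(X_{T+2^{-i_n}}-X_T)
$$
are Gaussian, with covariances $2^{-|n-n'|}I$. Their joint covariance matrix has norm at most $3$. For a sufficiently large constant $L$, at least half of them therefore satisfy $|Z_n|\le L-1$, except with probability $e^{-N}$. The probability that all trials fail is at most $e^{-N}+(1-\theta_L)^{N/2}$. This proves (5.3).

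By (5.2) and (5.3), both $J$ and $M^*=1+\sum_{j<J}M_j$ have all moments.

For a given level $j$, let $s$ be the least integer with $2^{s/2}\ge2R(j+1)$. If $j\ge s$, every unsettled interval of level $j$ descends from an interval counted by $M_{j-s}$. So each level visited by the search contains at most $8R^2(j+1)^2M^*$ unsettled intervals. The search ends at level $J$ if that level contains a crossing. Otherwise $M_i=0$ for all $i\ge J$, and it ends once $j-s\ge J$. Its cost is thus polynomial in $R$, $J$ and $M^*$. ∎

### 5.2. Simulating the crossing

The event $\{I^*=I\}$ depends only on the skeleton at the level of $I$. Given this event and the path outside $I$, the path on $I$ is therefore a Brownian bridge. We replace it with a fresh one.

Rescale $I$ to unit length, and reverse time if necessary. The bridge then runs from $x$ to $y$, where
$$
|x-y|\le2,\qquad B(x,c_1/4)\subset D,\qquad B(y,c_1/4)\subset D^c .
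$$
The smooth summand will come from moving time between these two balls.

We use walks on cubes [12]. Let $F(t,z)$ be the joint density of the exit time and exit position from $[-1,1]^d$, for Brownian motion started at $0$. On the face $z_1=1$, with one-dimensional kernels $\varphi_t$,
$$
F(t,z)=\frac12\sum_{n\in\mathbb Z}(-1)^n\frac{2n+1}{t}\varphi_t(2n+1)\ \prod_{i=2}^d\sum_{n\in\mathbb Z}(-1)^n\varphi_t(z_i-2n).
$$
We have $F(t,z)\le Ce^{-t}$. So $F$ can be sampled by rejection, summing the series only until each comparison with a uniform variable is decided. The remainders decay at a Gaussian rate, so the cost has all moments.

Let $\Gamma=\{1\}\times[-\frac12,\frac12]^{d-1}$, and let $\epsilon>0$ be a lower bound for $F$ on $[1,3]\times\Gamma$. Put $r_k=c_1k^{-2}/(16\sqrt d)$.

Run one walk from $x$ and another from $y$. At step $k$, draw $(\tau_k,z_k)$ and $(\tau_k',z_k')$ independently from $F$. The walks move by $r_kz_k$ and $r_kz_k'$, taking times $r_k^2\tau_k$ and $r_k^2\tau_k'$. The underlying paths remain within $c_1/8$ of $x$ and $y$ respectively. *Mark* step $k$ with probability
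$$
\frac{\epsilon^2\,\nu(\tau_k-1)\,\mathrm I_{3\le\tau_k+\tau_k'\le4}\,\mathrm I_{z_k,z_k'\in\Gamma}}{F(\tau_k,z_k)F(\tau_k',z_k')}\le1 , \tag{5.4}
$$
again deciding by partial sums. The index of the first mark is geometric. Let $T_k,T_k'$ be the elapsed times after $k$ steps, and $x_k,y_k$ the positions.

**Proposition 5.2.** *The bridge from $x$ to $y$ can be generated as follows. Run the two walks up to the first mark $k$, and weight their law by*
$$
\mathrm I_{T_k+T_k'<1}\,\varphi_{1-T_k-T_k'}(x_k-y_k)/\varphi_1(x-y). \tag{5.5}
$$
*Join $x_k$ to $y_k$ by a bridge of duration $1-T_k-T_k'$, and traverse the second walk backwards.*

*Under this law, $\xi=\tau_k-1$ has density proportional to $\nu$. It is independent of the collection formed by $k$, the earlier steps and the middle bridge.*

*Proof.* First fix $k$. The bridge must leave $B(x,c_1/8)$, so it completes $k$ forward steps before time $1$. By the strong Markov property, their law has density $\mathrm I_{T_k<1}\varphi_{1-T_k}(x_k-y)/\varphi_1(x-y)$ relative to the free walk. The remainder is a bridge from $x_k$ to $y$.

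Reverse this remainder and repeat the argument, noting that $x_k\notin B(y,c_1/8)$. The product of the two densities is (5.5).

Since $|x_k-y_k|\ge c_1/4$ and $|x-y|\le2$, the weight (5.5) is bounded by a constant, uniformly in $k$. The first mark therefore has a geometric tail under the bridge law as well. Restricting to the event that it occurs at step $k$, and summing over $k$, proves the first assertion.

By (5.4), the joint density of $(\tau_k-1,\tau_k+\tau_k',z_k,z_k')$ at a marked step is proportional to $\nu\otimes\mathrm I_{[3,4]}\otimes\mathrm I_\Gamma\otimes\mathrm I_\Gamma$. The weight (5.5) and the middle bridge involve $\tau_k$ and $\tau_k'$ only through their sum. This proves the second assertion. ∎

*Proof of Theorem 1.2.* Run the search of Section 5.1. If it finds no crossing, then $A$ is known.

Otherwise, sample the walks of Proposition 5.2 by rejection. The acceptance probability is bounded below, because (5.5) is a bounded density. Generate the middle bridge as an enclosed path, and let $A_{\rm mid}$ be its occupation time of the rescaled set. The first walk lies in that set and the second lies outside it. Hence the total occupation time, in units of $|I^*|$, is $b+w\xi$, where
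$$
w=r_k^2,\qquad
b=\frac1{|I^*|}\int_{[0,1]\setminus I^*}\mathrm I_D(X_t)\,dt+T_{k-1}+r_k^2+A_{\rm mid}.
$$
The variable $\xi$ is independent of $(X_1,b,w)$. So Proposition 2.5, with $\phi=1$, gives an exact draw jointly with $X_1$.

It remains to bound the accessibility parameter of $b$. The contributions of the settled intervals are known exactly. The other intervals have the same level $J$ as $I^*$, and their number has all moments by Proposition 5.1. Rescale each such interval $I$ to unit length and apply Proposition 2.1. Its parameter is $R(J+1)+\Omega_I+1$.

The exponential tail of $\Omega_I$ is uniform over dyadic intervals. A union bound therefore shows that $\sup_I\Omega_I/(1+\operatorname{level}I)$ has all moments. So do $R$, $J$, $1/w$ and the parameter of the middle bridge. The coupling step is thus tame in a parameter with all moments. Every bound used depends only on $d$ and $c_1$. ∎

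## 6. Application: Path expectations

The example in [3] that requires a cap on the number of bisections is the double-barrier Asian payoff
$$
e^{-rT}\Big(\frac1T\int_0^Te^{\sigma X_t}\,dt-K_S\Big)^+\mathrm I_{L<\inf X\le\sup X<U},
$$
in the notation of that paper. After rescaling time and moving the starting point to $0$, the integrand satisfies (E) and (N). The interval $(L,U)$ satisfies (C), and contains $B(0,3\rho)$ for small $\rho$. Theorem 1.1 therefore samples this payoff exactly, with no cap and with all cost moments finite.

More generally, let $f$ be any payoff that can be evaluated and is square-integrable. Under Theorem 1.1, the expectation of $f(X_1,A,\chi)$ can be estimated without bias, to root mean square error $\varepsilon$, at expected cost $O(\varepsilon^{-2})$. Theorem 1.2 gives the same for functions of an occupation time. No continuity of $f$ is required, and each draw takes its value in the range of $f$.

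### 6.1. Remark on the hypotheses

An unbiased estimate of $A$ needs only one value of $g$, at a random point of the path. One might therefore hope to dispense with enclosures. This is not possible.

**Proposition 6.1.** *Let $d=m=1$. Consider algorithms that learn about $g$ only through its values, and stop almost surely after finitely many evaluations. No such algorithm samples $A$ exactly for all $g$ in any one of the following classes:*

*(i) indicators of Borel sets;*

*(ii) Borel functions with $|g|\le2$ and $g(x)=x$ on $[-1,1]$;*

*(iii) $1$-Lipschitz functions.*

Class (ii) satisfies (N) with fixed constants. Class (iii) satisfies (E) with fixed constants, the enclosures being computed from point values.

*Proof.* For (i), put $g_0=1$, $g_1=0$ and $a=1/2$. For (ii), put $g_0(x)=\max\{-1,\min\{x,2\}\}$, $g_1=g_0\wedge1$ and $a=3/2$. In both cases $\mathrm P[A>a]>0$ for $g=g_0$. So there are $n$ and $\pi>0$ such that, on input $g_0$, the algorithm returns a value above $a$ within $n$ evaluations with probability $\pi$.

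Cut the line into cells of length $r$. Independently on each cell, let $g=g_0$ with probability $1/4$, and $g=g_1$ otherwise. A run with at most $n$ evaluations is unchanged with probability at least $4^{-n}$. Averaged over $g$, the output therefore exceeds $a$ with probability at least $4^{-n}\pi$, for every $r$. This step is in the spirit of the necessity argument of [11].

On the other hand, given $X$, the mean of $A$ is at most $a-1/4$. Its variance is at most the largest occupation time of a cell, which tends to zero almost surely as $r\to0$. So $\mathrm P[A>a]\to0$, a contradiction.

For (iii), the algorithm returns $0$ on input $g=0$. It makes finitely many evaluations, so for small $\delta$ it avoids $(0,\delta)$ with probability at least $1/2$. It then also returns $0$ with probability at least $1/2$ on input $g(x)=\operatorname{dist}(x,(0,\delta)^c)$. For this input, however, $A>0$ almost surely. ∎

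## 7. Conclusions

The coupling step anticipated in [3] exists, and it gives exact draws of path integrals with all cost moments finite. It avoids the slow convergence of the enclosures by resampling the contribution of one short interval, so that the integral along the original path never has to be determined. Proposition 6.1 shows that enclosures remain indispensable.

Our results concern the existence of samplers and the tails of their cost. We have not implemented the algorithms. Their constants are large, and the tabulation in Section 4.2 deteriorates quickly with the dimension. Practical versions, and extensions to diffusions with state-dependent volatility, remain to be developed.
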